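# Limits of Portmanteau Goodness-of-Fit Tests: Dependence with Zero Autocorrelation and Zero Partial Autocorrelation at Every Seasonal Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Ljung–Box and Monti tests examine the residual autocorrelations and partial autocorrelations at multiples of one or more seasonal periods. We ask whether a stationary process must be white noise when both functions vanish at all these multiples. For a single period $S\ge2$, the answer is yes if and only if $S=2$. For every composite period we construct, in closed form, a counterexample that is perfectly predictable from its past. An ARMA$(p,q)$ counterexample must have $p=q\ge2$, and the orders $(2,2)$ are attained for every even $S\ge4$. With $s$ periods, counterexamples exist whenever all periods exceed $2s$. For fixed $s$, their relative prediction error can be made arbitrarily small if the periods are long enough. Consequently, for these periods and any fixed numbers of short-term and seasonal lags, the two tests together are inconsistent against some Gaussian alternatives. This remains true after a purely seasonal model has been fitted.

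## 1 Introduction

A portmanteau test judges a fitted time series model by pooling its residual correlations over a chosen set of lags. For series with periods $S_1,\dots,S_s\ge2$, Grigoletto and Lisi (2026) choose the first $m_0$ lags together with finitely many elements of
$$\mathcal L=\{jS_i:\ j\ge1,\ 1\le i\le s\}.$$
Their generalized Ljung–Box test (G-LB) uses the autocorrelations $\rho_l$ at these lags. Their generalized Monti test (G-M) uses the partial autocorrelations $\pi_l$. They describe the two tests as complementary and recommend both.

Each test alone has an evident blind spot. An MA(1) process has $\rho_l=0$ on $\mathcal L$, and an AR(1) process has $\pi_l=0$ on $\mathcal L$. In each case, however, the other function is nonzero at every lag. One might therefore hope that the two tests together, with enough multiples, respond to every kind of autocorrelation. The best conclusion this approach could reach is
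$$\rho_l=\pi_l=0\qquad\text{for all } l\in\mathcal L. \tag{1}$$
We call a stationary process **hidden** if it satisfies (1) and is not white noise. We obtain three results.

1. The two tests are complementary in a precise sense. An ARMA$(p,q)$ process has a nonzero seasonal autocorrelation if $p>q$, and a nonzero seasonal partial autocorrelation if $q>p$. If one period equals 2, no process of any kind is hidden.
2. For a composite period, such as 4, 12 or 24, condition (1) puts no limit on predictability. A hidden process can have prediction error zero.
3. Hidden processes also exist for every odd prime period, and for many sets of coprime periods, including $(4,7)$.

Section 2 recalls earlier work and Section 3 states the results. Section 4 gives two examples, Section 5 treats a design for hourly data, and Section 6 lists what remains open. The proofs are in the appendices.

## 2 Literature review

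### 2.1 Portmanteau tests at seasonal lags

For a finite set of lags $\mathbf L$ and a sample of size $n$, the two statistics are
$$Q_{LB}(\mathbf L)=n(n+2)\sum_{l\in\mathbf L}\frac{\hat\rho_l^2}{n-l},\qquad Q_M(\mathbf L)=n(n+2)\sum_{l\in\mathbf L}\frac{\hat\pi_l^2}{n-l}.$$
Ljung and Box (1978) and Monti (1994) introduced them for consecutive lags. In that case they test the same hypothesis, since $\rho_1=\dots=\rho_m=0$ is equivalent to $\pi_1=\dots=\pi_m=0$. McLeod (1978) and Mahdi (2016) treat the multiples of one period. Grigoletto and Lisi (2026) derive null distributions for several periods and study power by simulation. To our knowledge, whether (1) implies white noise has not been considered.

### 2.2 Zeros of autocorrelations and partial autocorrelations

Each half of (1) is familiar by itself. The condition $\rho_{jS}=0$ is the Nyquist condition of signal processing. Zeros of $\pi_l$ can be prescribed freely (Ramsey, 1974), which is the basis of the subset models of McLeod and Zhang (2006). Sieved orthogonal polynomials (Ismail and Li, 1992) give common zeros of both functions, but at the lags that are *not* multiples of a given integer.

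Throughout, processes are real and stationary, with mean zero, unit variance and nonsingular autocorrelation matrices. Spectral densities $f$ are normalized to have mean one, and $\int$ denotes the mean over $[-\pi,\pi]$. Put
$$R(z)=\sum_{l\ge1}\rho_lz^l,\qquad g=\frac R{1+R},\qquad\text{so that}\qquad R=\frac g{1-g}.$$
We use three classical facts (Simon, 2005, Chapters 1–3).

**(F1)** (Herglotz.) The function $g$ maps the unit disc analytically into itself, has real coefficients and vanishes at 0. Every such function comes from a spectral measure. The absolutely continuous part of that measure has density $f=(1-|g|^2)/|1-g|^2$ almost everywhere on the circle.

**(F2)** (Verblunsky, Geronimus.) Every sequence in $(-1,1)$ is a partial autocorrelation function, and $(\pi_1,\dots,\pi_k)$ and $(\rho_1,\dots,\rho_k)$ determine each other. They are linked by Schur's algorithm, which we write as
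$$G_1=g,\qquad G_l=\pi_lz^l+O(z^{l+1}),\qquad G_l=\frac{\pi_lz^l+G_{l+1}}{1+\pi_lz^{-l}G_{l+1}}. \tag{2}$$
The function $G_l$ depends only on $\pi_l,\pi_{l+1},\dots$, and is zero when these all vanish.

**(F3)** (Szegő, Kolmogorov.) The variance of the one-step prediction error, given the infinite past, is
$$\sigma^2=\prod_{l\ge1}(1-\pi_l^2)=\exp\int\log f .$$

## 3 What the two tests can and cannot detect

We begin with the positive result.

**Theorem 1.**

*(i) Consider a causal, invertible, non-redundant ARMA process of exact orders $(p,q)$, and any period $S$. If $p>q$, then $\rho_{jS}\ne0$ for some $1\le j\le p$. If $q>p$, then $\pi_{jS}\neq0$ for some $1\le j\le\binom{2q}{q-1}$. If the process is hidden, then $p=q\ge2$.*

*(ii) For any process, if $\rho_l=\pi_l=0$ for $l=2,4,\dots,2m$, then $\rho_1=\dots=\rho_m=0$.*

Part (i) agrees with Monti's observation that her test does better when the moving average order is understated. The numbers of multiples required do not depend on the period or on the coefficients.

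### 3.1 Periods with a common factor

**Theorem 2.**

*(i) Suppose that $S_i=ab_i$ for all $i$, with integers $a\ge2$ and $b_i\ge2$. For every $v\in[0,1)$ there is a hidden process with bounded spectral density and $\sigma^2=v$. For $v=0$ its spectral density vanishes on an interval. For $v>0$ its autocorrelations decay geometrically.*

*(ii) Suppose that all periods are multiples of $S=ab$, with integers $a,b\ge2$. There is a hidden process whose spectral density is bounded and is positive on exactly a fraction $1/b$ of the frequencies. It has $\sigma^2=0$ and*
$$\rho_1=\Big(\frac b\pi\sin\frac\pi b\Big)^{1/a}.$$

*(iii) Suppose that all periods are multiples of an even number $S\ge4$. If $r>0$ and $2r\cos(\pi/S)<1-r^2$, then*
$$\rho_l=2\cot(\pi/S)\,r^l\sin(\pi l/S),\qquad l\ge1,$$
*is the autocorrelation function of a hidden ARMA$(2,2)$ process.*

Part (i) attains every value of $\sigma^2$ that a process other than white noise can have. Part (iii) shows that the bound $p=q\ge2$ is sharp.

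Part (ii) measures how little the partial autocorrelations add. Suppose only that $\rho_{jS}=0$ for all $j\ge1$. Then the average of the $S$ rotations of the spectral measure by multiples of $2\pi/S$ is uniform, so the measure has a density $f\le S$. Hence $f$ is positive on at least a fraction $1/S$ of the frequencies. Placing its mass where $\pm\cos l\omega$ is largest also gives
$$|\rho_l|\le\frac S\pi\sin\frac\pi S\qquad(l\ge1). \tag{3}$$
For even $S\ge4$, part (ii) attains the fraction $2/S$. Requiring all seasonal partial autocorrelations to vanish therefore raises the least possible bandwidth by a factor of at most two.

### 3.2 Prime and coprime periods

Theorem 2 rests on a rotational symmetry that is not available for prime or coprime periods. For these we solve the infinite system (1) by a contraction argument.

**Theorem 3.**

*(i) A hidden process with absolutely summable autocorrelations exists in each of the following cases:*

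- *(a) all periods are at least 3 and no two are coprime;*
- *(b) all periods exceed $2s$;*
- *(c) $s=2$, $S_1=4$ and $S_2\ge7$.*

*(ii) For every $s\ge1$ and $v>0$ there is a number $S_0$ such that any $s$ periods, all at least $S_0$, admit a hidden process with absolutely summable autocorrelations and $\sigma^2<v$.*

Both pairs simulated by Grigoletto and Lisi, $(4,7)$ and $(4,12)$, are covered. Theorems 1(ii) and 3(i)(a) give the following classification.

**Corollary 1.** *For a single period, or for periods no two of which are coprime, condition (1) implies white noise if and only if one of the periods equals 2.*

### 3.3 Mixed lags and fitted models

Adding short-term lags does not remove these examples. Choose $d>m_0$ coprime to all periods, and interleave $d$ independent copies of a hidden process. This replaces $g(z)$ by $g(z^d)$. It moves $\rho_l$ and $\pi_l$ to lag $dl$ and puts zeros at all other lags.

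Since $dl\in\mathcal L$ only if $l\in\mathcal L$, the new process is hidden. It also satisfies
$$\rho_l=\pi_l=0\qquad(1\le l\le m_0). \tag{4}$$
Its spectral density is $f(d\omega)$, so $\sigma^2$ and the bandwidth are unchanged.

Fitting seasonal factors does not remove them either. Consider a multi-seasonal ARMA model $Y_t=\Psi_\beta(B)\varepsilon_t$ with no non-seasonal factor, where
$$\Psi_\beta(z)=\prod_{i=1}^s\Theta_i(z^{S_i})/\Phi_i(z^{S_i}).$$
Let $\beta$ be estimated by conditional least squares over a compact set of causal, invertible parameters. Let $\beta_0$ be an interior point with nonsingular information matrix, such that no other point gives the same filter. The model with no parameters is allowed.

**Corollary 2.** *Let $Y_t=\Psi_{\beta_0}(B)u_t$, where $u_t$ is a hidden Gaussian process that has bounded spectral density and satisfies (4). Fix a finite set $\mathbf L\subset\{1,\dots,m_0\}\cup\mathcal L$. Then $\sqrt n(\hat\rho_l,\hat\pi_l)_{l\in\mathbf L}$, computed from the residuals, has a centred normal limit. For any fixed positive critical values,*
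$$\liminf_{n\to\infty}P(\text{neither G-LB nor G-M rejects})>0.$$

The limiting covariance need not be that of white noise, so the rejection rate need not equal the nominal level. As in Grigoletto and Lisi (2026), the lags are fixed. We make no claim about the statistics when the number of lags grows with $n$.

## 4 Two examples

**A quarterly ARMA process.** Take $S=4$ and $r^2=1/8$ in Theorem 2(iii). The process is
$$\big(1-\tfrac12B+\tfrac18B^2\big)u_t=(1+\theta B^2)\varepsilon_t,\qquad \frac{\theta}{1+\theta^2}=\frac8{49},\quad |\theta|<1.$$
Its first correlations can be checked by the Durbin–Levinson recursion.

| $l$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\rho_l$ | $1/2$ | $1/4$ | $1/16$ | $0$ |
| $\pi_l$ | $1/2$ | $0$ | $-1/12$ | $0$ |

Both functions vanish at lags $4,8,12,\dots$

**The period 2.** Lemma B below, with $f_0=1+\cos\omega$ and $a=2$, gives
$$R(z)=\tfrac12\big(z\sqrt{2+z^2}+z^2\big).$$
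Here $\pi_l=0$ at every even lag and $\rho_l=0$ at every even lag except 2, while $\rho_1=1/\sqrt2$. Thus the conclusion of Theorem 1(ii) fails if the single condition $\rho_2=0$ is dropped.

## 5 An application to a design for hourly data

For hourly road traffic, Grigoletto and Lisi use the periods 24 and 168, with $m_0=8$. Apply Theorem 2(ii) with $a=2$ and $b=12$, and interleave $d=11$ copies.

Both correlation functions of the resulting process vanish at lags $1,\dots,10$ and at every daily and weekly lag. Yet its spectral density is zero on eleven twelfths of the frequencies, and its past determines its future exactly. Its autocorrelation at lag 11 is $0.994$, while the upper bound (3) is $0.997$.

This is a statement about the choice of lags. It is not evidence against their fitted model, whose non-seasonal factor also places it outside Corollary 2.

## 6 Concluding remarks

With enough multiples, the seasonal autocorrelations and partial autocorrelations reveal every ARMA process with unequal orders. For period 2 they reveal every autocorrelated process. For every other single period they miss some autocorrelated process, and for a composite period they can miss perfect predictability. Inspection of the full residual correlogram therefore remains necessary.

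Three questions are left open. We do not know whether $\sigma^2=0$ is possible for an odd prime period, or whether a hidden ARMA process exists for an odd period. Among pairs of periods, we have not decided existence for $(4,5)$, or for $(3,S)$ with $S\ge4$ not divisible by 3.

## Appendix A

This appendix proves Theorems 1 and 2. Call a power series *$a$-symmetric* if it contains only powers congruent to 1 modulo $a$. The first lemma is the standard behaviour of Schur parameters under rotation.

**Lemma A.** *If $g$ is $a$-symmetric, then $\pi_l=0$ unless $l\equiv1\pmod a$. The converse holds when only finitely many $\pi_l$ are nonzero.*

*Proof.* If $G_l$ is $a$-symmetric, so is its term $\pi_lz^l$. Then $\pi_lz^{-l}G_l$ is a series in $z^a$, and
$$G_{l+1}=\frac{G_l-\pi_lz^l}{1-\pi_lz^{-l}G_l}$$
is $a$-symmetric. The first claim follows by induction. For the converse, apply (2) downwards from an index beyond the last nonzero $\pi_l$. ∎

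**Proof of Theorem 1(ii).** Replace $\pi_l$ by zero for $l>2m$. This leaves $\rho_1,\dots,\rho_{2m}$ unchanged. By Lemma A the function $g$ is now odd, so the even part of $R$ is $g^2/(1-g^2)$. Suppose the first nonzero autocorrelation has lag $k\le m$. Then $g=\rho_kz^k+\cdots$, and hence $\rho_{2k}=\rho_k^2\neq0$, a contradiction. ∎

**Proof of Theorem 1(i).** We use the following observation. Let $x_l=\lambda(T^lw)$ for $l\ge0$, where $T$ is an invertible operator on a space of dimension $D$, $w$ is a vector and $\lambda$ is a linear functional. By the Cayley–Hamilton theorem for $T^S$, the identity is a linear combination of $T^S,\dots,T^{DS}$. So if $x_0\ne0$, then $x_{jS}\ne0$ for some $1\le j\le D$.

If $p>q$, then $\rho_l=\phi_1\rho_{l-1}+\dots+\phi_p\rho_{l-p}$ for all $l\ge p$. The companion matrix is invertible and $\rho_0=1$, so the observation applies with $D=p$.

Now let $q>p$. We detect the zeros of $\pi_l$ with a determinant of fixed size, in the spirit of Day (1975). Write
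$$f=\frac{W(z)}{\phi(z)\phi(1/z)},$$
where the Laurent polynomial $W$ has extreme exponents $\pm q$. The space $V=\mathbb R[z,1/z]/(W)$ has dimension $2q$, and multiplication by $z$ is invertible on it. For $l\ge0$, consider the linear map into $V$ given by
$$(X,Y)\mapsto X(1/z)\phi(z)+z^{l+1}Y(z)\phi(1/z), \tag{A.1}$$
where $X$ and $Y$ are polynomials with $\deg X\le q$ and $\deg Y\le q-2$. Its domain has dimension $2q$. Let $E_l$ be its determinant in fixed bases.

*Step 1: if $l\ge1$ and $\pi_l=0$, then $E_l=0$.* The prediction error polynomial $A$ of order $l$ has $A(0)=1$ and, since $\pi_l=0$, degree at most $l-1$. By the Yule–Walker equations, the Laurent series of $Af$ on the unit circle has no terms in $z,\dots,z^l$. Write
$$Af=U_-+z^{l+1}U_+,$$
where $U_-$ has only powers $\le0$ and $U_+$ has only powers $\ge0$. Then
$$\phi(1/z)U_-=\frac{AW}{\phi(z)}-z^{l+1}\phi(1/z)U_+,\qquad z^{l+1}\phi(z)U_+=\frac{AW}{\phi(1/z)}-\phi(z)U_-.$$
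The first right-hand side has only powers $\ge-q$. The second has only powers $\le l-1+q$. Thus $X(1/z)=\phi(1/z)U_-$ and $Y=\phi U_+$ define polynomials of the permitted degrees. For them, the expression in (A.1) equals $AW$. This is a nonzero multiple of $W$, so $(X,Y)$ is a nonzero element of the kernel.

*Step 2: $E_0\ne0$.* Since $p\le q-1$, for $l=0$ the expression in (A.1) has exponents in $[-q,q-1]$. If it is a multiple of $W$, it must be zero. In that case
$$X(1/z)/\phi(1/z)=-zY(z)/\phi(z).$$
The left side has only powers $\le0$ and the right side only powers $\ge1$. Hence $X=Y=0$.

*Step 3.* Only the $q-1$ columns belonging to $Y$ depend on $l$, each through the factor $z^l$. Therefore $E_l=\lambda(T^lw)$, where $T$ is the $(q-1)$th exterior power of multiplication by $z$. The observation, with $D=\binom{2q}{q-1}$, gives $E_{jS}\ne0$ for some $1\le j\le D$. By Step 1, $\pi_{jS}\ne0$.

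Finally, $p=q=0$ is white noise, and $p=q=1$ gives $\rho_l=\phi_1^{l-1}\rho_1\ne0$ for every $l\ge1$. So a hidden process has $p=q\ge2$. ∎

The next lemma is the main construction. Taking an $a$th root of the function in (F1) prescribes the autocorrelations at the multiples of $a$, and makes the partial autocorrelations vanish there. The multiplier used to exclude zeros is a classical device of geometric function theory (Robertson, 1936).

**Lemma B.** *Let $f_0$ be a bounded, even, nonconstant spectral density with autocorrelations $r_l$. Suppose that, for some $\omega_0$,*
$$(f_0(\omega)-1)(\cos\omega-\cos\omega_0)\ge0\quad\text{almost everywhere}. \tag{A.2}$$
*For every $a\ge2$ there is a process with $a$-symmetric $g$ such that*
$$\rho_{al}=r_l,\qquad\pi_{al}=0\quad(l\ge1),\qquad \rho_1=r_1^{1/a}>0.$$
*It has a bounded spectral density $f$. Up to a null set, $f(\omega)=0$ exactly when $f_0(a\omega)=0$.*

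*Proof.* Let $R_0$ and $g_0$ correspond to $f_0$. The function
$$H(z)=(1-2z\cos\omega_0+z^2)\,R_0(z)/z$$
has square-summable coefficients, so it is the Poisson integral of its boundary values. On the circle, its real part is the left side of (A.2), which is nonnegative and not almost everywhere zero. Hence $\operatorname{Re}H>0$ in the disc. It follows that $R_0(z)/z$ has no zeros there and that $r_1=H(0)>0$.

Consequently $g_0(z)/z$ has no zeros and equals $r_1$ at the origin. It has an analytic $a$th root $h$ with real coefficients and $h(0)=r_1^{1/a}$. Define
$$g(z)=z\,h(z^a),\qquad\text{so that}\qquad g(z)^a=g_0(z^a).$$
Then $|g|<1$ in the disc, and (F1) provides a spectral measure with $\rho_1=h(0)$.

In $R=\sum_{k\ge1}g^k$, the term $g^k$ contains only powers congruent to $k$ modulo $a$. The part of $R$ at multiples of $a$ is therefore
$$\frac{g^a}{1-g^a}=R_0(z^a).$$
Thus $\rho_{al}=r_l$. Equivalently, the average of the $a$ rotations of the spectral measure has density $f_0(a\omega)$. So the measure itself has a density $f\le af_0(a\omega)$, and its autocorrelation matrices are nonsingular.

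Lemma A gives $\pi_{al}=0$. By (F1), each of $f(\omega)$ and $f_0(a\omega)$ vanishes exactly where $|g(e^{i\omega})|=1$, up to a null set. ∎

**Proof of Theorem 2.** Condition (A.2) holds for every even density that is nonincreasing on $[0,\pi]$.

(i) Let $N$ be an even common multiple of the $b_i$. Define the step function
$$f_0(\omega)=1+\cos(2\pi k/N)\qquad\text{for }|\omega-2\pi k/N|<\pi/N,\quad k\in\mathbb Z.$$
It is even and nonincreasing on $[0,\pi]$, has mean one, and vanishes near $\pi$. For $l\ge1$, the coefficient $r_l$ is a multiple of
$$\sum_{k=0}^{N-1}\cos(2\pi k/N)\,e^{-2\pi ikl/N},$$
which is zero unless $l\equiv\pm1\pmod N$. In particular, $r_l=0$ at all multiples of each $b_i$. Lemma B gives a hidden process whose spectral density vanishes on an interval. By (F3), $\sigma^2=0$.

For $0<t<1$, replace $g(z)$ by $g(tz)$. This preserves $a$-symmetry and multiplies $\rho_l$ by $t^l$, so the process remains hidden. Its spectral density is positive and jointly continuous in $(t,\omega)$ for $0\le t<1$. Hence $\sigma^2(t)$ is continuous on $[0,1)$, with $\sigma^2(0)=1$. For each $k$, the first $k$ partial autocorrelations are continuous at $t=1$, so
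$$\limsup_{t\to1}\sigma^2(t)\le\prod_{l\le k}(1-\pi_l^2).$$
The right side tends to zero as $k\to\infty$. Therefore every $v\in(0,1)$ is attained.

(ii) Apply Lemma B to the density equal to $b$ on $|\omega|<\pi/b$ and to zero elsewhere. Its autocorrelations are $r_l=\sin(\pi l/b)/(\pi l/b)$, which vanish at the multiples of $b$.

(iii) Put $c=2r\cos(\pi/S)$ and $g(z)=cz/(1+r^2z^2)$. Since $0<c<1-r^2$, we have $|g|<1$ on the closed disc. The function $g$ is odd, so $\pi_l=0$ at all even lags. Moreover,
$$R(z)=\frac{cz}{1-cz+r^2z^2},\qquad f=\frac{|1+r^2z^2|^2-c^2}{|1-cz+r^2z^2|^2}\quad(|z|=1).$$
Expanding $R$ gives the stated autocorrelations, which vanish at the multiples of $S$. The formula for $f$ shows that the process is ARMA with both orders at most 2. By Theorem 1(i), both equal 2. ∎

## Appendix B

This appendix proves Theorem 3. For a real series $v=\sum v_lz^l$, write $\|v\|=\sum|v_l|$. This norm is submultiplicative. Let $P$ retain the terms whose exponents lie in $\mathcal L$.

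For $v=\sum_{l\ge1}v_lz^l$ with $\|v\|\le1/4$, let $\Gamma(v)$ be the function $g$ of the process with $\pi_l=v_l$. The next lemma is a local, quantitative form of one direction of the theorem of Baxter (1961).

**Lemma C.** *On the ball $\|v\|\le\delta\le1/4$, we have $\|\Gamma(v)\|\le2\|v\|$, and $\Gamma(v)-v$ is Lipschitz with constant $12\delta^2$.*

*Proof.* First let $v$ be a polynomial. Downward induction in (2), with the addition formula for the tangent, gives
$$\|G_l\|\le\tan\sum_{j\ge l}|v_j|\le2\|v\|.$$
Clearing the denominator in (2) and summing gives
$$G_l=\sum_{j\ge l}v_jz^j-\sum_{j\ge l}v_jz^{-j}G_jG_{j+1}.$$
For two polynomials $v,w$ in the ball, put $\Delta=\max_l\|G_l(v)-G_l(w)\|$. The second sums differ by at most $4\delta^2(\|v-w\|+\Delta)$. As $4\delta^2\le1/4$, we get $\Delta\le2\|v-w\|$. The second sums therefore differ by at most $12\delta^2\|v-w\|$.

Each coefficient of $\Gamma(v)$ depends on finitely many $v_l$, so both estimates extend to general $v$ by truncation. ∎

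**Lemma D.** *Let $\Lambda$ be a finite set of integers with at most $s$ elements among any $2s+1$ consecutive integers. There are a polynomial $Q=\sum_{j=1}^sQ_jz^j$ and a set $C\subset[\min\Lambda-s,\max\Lambda]\setminus\Lambda$ such that the matrix $(Q_{l-c})_{l\in\Lambda,\,c\in C}$ is square and invertible. Here $Q_j=0$ for $j\notin[1,s]$.*

*Proof.* We first match each $l\in\Lambda$ with a distinct $c(l)\notin\Lambda$ such that $1\le l-c(l)\le s$. To check Hall's condition, split a subset of $\Lambda$ wherever successive elements differ by more than $s$. The pieces have disjoint sets of possible partners. A piece with extremes $\alpha\le\beta$ has the partners $[\alpha-s,\beta]\setminus\Lambda$. So it suffices to show that
$$|\Lambda\cap[\alpha,\beta]|\le|[\alpha-s,\beta]\setminus\Lambda|.$$

Remove blocks of $2s+1$ integers from the right end of $[\alpha,\beta]$ until $k\le2s$ integers remain. Each removed block has more non-members of $\Lambda$ than members. Let $y$ count the members among the remaining $k$ integers, and let $x$ count those in $[\alpha-s,\alpha-1]$. We need $x+2y\le s+k$.

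- If $k\le s$, then $x+y\le s$ and $y\le k$.
- If $k>s$, then $x+y\le s+(k-s-1)$ and $y\le s$.

In both cases the inequality follows, so a matching exists. Let $C$ be its image.

Now put $Q_j=t^{j^2}$ for $1\le j\le s$. The determinant is a sum of terms $\pm t^{\sum_l(l-c(l))^2}$, one for each matching onto $C$. Exchanging the partners of a crossed pair keeps both differences in $[1,s]$ and strictly lowers the exponent. Thus the order-preserving matching alone gives the lowest power of $t$. The determinant is therefore nonzero for small $t>0$. ∎

**Proof of Theorem 3(i).** Let $N$ be the least common multiple of the periods, and put $\Lambda=\mathcal L\cap[1,N]$.

*Step 1: an approximate solution.* We find a polynomial $Q$ with $Q(0)=0$ such that:

- $\deg Q<\min_iS_i$, and hence $PQ=0$;
- $P(Q^2)=0$;
- the matrix $(Q_{l-c})$, with rows $l\in\Lambda$ and columns $c\in[1,N]\setminus\Lambda$, has full row rank.

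In case (a), take $Q=z$. No two consecutive integers lie in $\mathcal L$, so the columns $l-1$ give an identity matrix.

In case (b), any $2s+1$ consecutive integers contain at most one multiple of each period. Take $Q$ from Lemma D. Then $\deg Q^2\le2s<\min_iS_i$.

In case (c), take
$$Q=z+2z^2-2z^3,\qquad Q^2=z^2+4z^3-8z^5+4z^6.$$
Any four consecutive integers contain at most two elements of $\mathcal L$. So $\Lambda$ consists of isolated points $l$ and adjacent pairs $\{l,l+1\}$, and each pair is preceded by two non-members. Use the column $l-1$ for an isolated point and the columns $l-2,l-1$ for a pair. The resulting matrix is block triangular, with invertible diagonal blocks
$$(1)\qquad\text{and}\qquad\begin{pmatrix}2&1\\-2&2\end{pmatrix}.$$

*Step 2: a bounded right inverse.* Suppose $u$ is supported on $(jN,(j+1)N]$. Then so is $P(Qu)$, because the next element of $\mathcal L$ after $(j+1)N$ is at distance $\min_iS_i>\deg Q$. Thus $u\mapsto P(Qu)$, acting on series supported off $\mathcal L$, is block diagonal. Every block is the matrix of Step 1. So there is a bounded linear map $J$, from series supported on $\mathcal L$ to series supported on the other positive lags, such that $P(Q\,Je)=e$.

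*Step 3: an exact solution.* By Lemma C, the process with partial autocorrelation series $v$ has
$$R=\frac{\Gamma(v)}{1-\Gamma(v)}=v+v^2+\mathcal C(v),$$
where $\mathcal C(0)=0$ and $\mathcal C$ has Lipschitz constant $O(\delta^2)$ on $\|v\|\le\delta$. Take $v=\epsilon Q+u$, with $u$ supported off $\mathcal L$. Then $\pi_l=0$ on $\mathcal L$, and
$$PR=2\epsilon P(Qu)+P\big(u^2+\mathcal C(\epsilon Q+u)\big).$$
Hence $PR=0$ at any fixed point of
$$u\mapsto-\frac1{2\epsilon}\,JP\big(u^2+\mathcal C(\epsilon Q+u)\big).$$
On the ball $\|u\|\le\epsilon^{3/2}$, this map has values of norm $O(\epsilon^2)$ and Lipschitz constant $O(\epsilon^{1/2})$. For small $\epsilon>0$ it is a contraction of the ball and has a fixed point.

The resulting process satisfies (1) and $\|R\|<\infty$. It is not white noise, because $v=\epsilon Q+O(\epsilon^2)\neq0$. ∎

**Proof of Theorem 3(ii).** We may assume $v<1$ and $\min_iS_i>2s^2$. We perturb a highly predictable AR$(s)$ process at lags greater than $s$.

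*Step 1: the autoregression.* Split $\mathcal L$ into clusters wherever successive elements differ by more than $2s$. A cluster has at most $s$ elements, since otherwise two multiples of one period would lie within $2s^2$ of each other. Up to translation, the clusters therefore belong to a finite list of shapes $\Lambda$ that depends only on $s$.

For each shape, take $Q$ and $C$ from Lemma D. For $A=1+a_1z+\dots+a_sz^s$, consider
$$\det\big((A^2)_{l-c}\big)_{l\in\Lambda,\,c\in C}. \tag{B.1}$$
This is a polynomial in $a_1,\dots,a_s$. It is not identically zero, because at $A=1+\epsilon Q$ it equals $(2\epsilon)^{|\Lambda|}\big(\det(Q_{l-c})+O(\epsilon)\big)$.

The causal autoregressive polynomials with prediction error variance below $v$ form a nonempty open set. Fix $A$ in this set such that (B.1) is nonzero for every shape. Let $\sigma_*^2<v$ and $R_*$ belong to this autoregression. None of these choices depends on the periods.

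*Step 2: the perturbation.* Keep $\pi_1,\dots,\pi_s$, and put $\pi_l=u_l$ for $l>s$. Then $G_{s+1}=\Gamma(u)$ and, with $\bar A(z)=A(1/z)$,
$$R=R_*+\frac{\sigma_*^2\,\Gamma(u)}{A\,\big(A-\bar A\,\Gamma(u)\big)}. \tag{B.2}$$
This is a standard formula (Simon, 2005, Chapter 3). To verify it, let $A_0=1$ and $A_k=A_{k-1}-\pi_kz^k\bar A_{k-1}$ be the Durbin–Levinson polynomials, so that $A_s=A$. Substituting (2) gives
$$\frac{G_k}{A_{k-1}(A_{k-1}-\bar A_{k-1}G_k)}=\frac{\pi_kz^k}{A_{k-1}A_k}+\frac{(1-\pi_k^2)\,G_{k+1}}{A_k(A_k-\bar A_kG_{k+1})}.$$
For $k=1$ the left side is $R$. Iterating up to $k=s$ gives (B.2).

Since $\|1/A\|<\infty$, Lemma C and (B.2) give
$$R=R_*+\sigma_*^2A^{-2}u+\mathcal N(u).$$
Here $\mathcal N(0)=0$, and $\mathcal N$ has Lipschitz constant at most $K_1\delta$ on $\|u\|\le\delta\le\delta_0$. The constants $K_1$ and $\delta_0$ depend only on $A$.

*Step 3: a uniform right inverse.* Let $e$ be supported on one cluster $\Lambda$. Since (B.1) is nonzero, there is a series $w$ supported on the corresponding set $C$ such that $A^2(e+w)$ vanishes on $\Lambda$. Put
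$$Je=\sigma_*^{-2}A^2(e+w).$$
Both $w$ and $Je$ are supported in $[\min\Lambda-s,\max\Lambda+2s]$. This interval lies beyond lag $s$ and meets no other cluster. Hence
$$P(Je)=0,\qquad P(\sigma_*^2A^{-2}Je)=e.$$
Extend $J$ by summing over clusters. There are finitely many shapes, so $\|J\|\le K_2$ with $K_2$ independent of the periods.

*Conclusion.* Put $\delta=2K_2\|PR_*\|$. This tends to zero as $\min_iS_i\to\infty$, because $\|R_*\|<\infty$. Once $\delta\le\delta_0$ and $K_1K_2\delta\le1/2$, the map
$$u\mapsto-JP\big(R_*+\mathcal N(u)\big)$$
is a contraction of the ball $\|u\|\le\delta$ of series supported beyond lag $s$. Its fixed point has $Pu=0$ and $PR=0$, which is (1). Moreover $\|R\|<\infty$, and (F3) gives $\sigma^2\le\sigma_*^2<v<1$. So the process is hidden. ∎

## Appendix C

**Proof of Corollary 2.** Put $C_\beta=\Psi_{\beta_0}/\Psi_\beta$. The residuals at $\beta$ equal $C_\beta(B)u_t$ up to initial effects. These effects and their derivatives in $\beta$ decay geometrically, uniformly in $\beta$.

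Let $c_l(\beta)$ be the sample autocovariances of the residuals. A Gaussian process with a spectral density is ergodic. Hence $c_l(\beta)$ converges in probability, uniformly and with its first two derivatives, to
$$\gamma_l(\beta)=\int\cos(l\omega)\,|C_\beta|^2f .$$

The model has only seasonal factors and $C_\beta(0)=1$. So $\log|C_\beta|^2$ has an absolutely convergent Fourier series supported on $\pm\mathcal L$. By (1),
$$\int f\log|C_\beta|^2=0\qquad\text{for every }\beta. \tag{C.1}$$
Jensen's inequality gives $\gamma_0(\beta)\ge1=\gamma_0(\beta_0)$. Equality requires $|C_\beta|=1$ almost everywhere on $\{f>0\}$, and hence on the whole circle by analyticity. Since $C_\beta$ has no zeros or poles in the closed disc, this forces $C_\beta=1$ and $\beta=\beta_0$. Thus $\hat\beta\to\beta_0$ in probability.

Let $\psi$ be the gradient of $\log|C_\beta|^2$ at $\beta_0$. Differentiating (C.1) shows that $\gamma_0$ has gradient zero and Hessian $M=\int f\psi\psi^T$ at $\beta_0$. Because the information matrix is nonsingular, no nontrivial combination of the components of $\psi$ vanishes identically. These combinations are analytic in $\omega$, so $M$ is positive definite. Taylor expansion gives
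$$\sqrt n(\hat\beta-\beta_0)=-M^{-1}\sqrt n\,\nabla c_0(\beta_0)+o_p(1).$$

Up to $O_p(1/n)$, the components of $\nabla c_0(\beta_0)$ and the $c_l(\beta_0)$ are Toeplitz quadratic forms in $u_1,\dots,u_n$, divided by $n$. Their symbols are analytic. Their means are $0$ and $\rho_l$ respectively, up to $O(1/n)$.

For a stationary Gaussian process with bounded spectral density, a centred Toeplitz form with bounded symbol, divided by $\sqrt n$, is asymptotically normal (Avram, 1988). Applying this to linear combinations gives joint normality. A further expansion in $\hat\beta-\beta_0$ shows that $\sqrt n\,(c_l(\hat\beta)-\rho_l)$, for $0\le l\le\max\mathbf L$, has a centred normal limit.

The sample autocorrelations and partial autocorrelations are smooth functions of these autocovariances, and their population values vanish on $\mathbf L$. The delta method gives the first claim. The second follows because a centred normal law, even a degenerate one, gives positive probability to every neighbourhood of zero. ∎
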